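# Converse State-Action Barrier Theorems for Fixed Learning Errors: An Exact Margin and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters usually treat a learning error as a disturbance that may change arbitrarily in time. The actual error is one fixed function, which a fast controller can measure, remember, and exploit. We determine how much this difference can be worth. We consider continuous-time systems with compact state and input constraints and a full-rank, state-dependent ellipsoidal bound on the model error. Let $\delta^*$ be the supremal error level that a state-action control barrier function (SACBF) can certify under fast sampling. Let $\rho^*$ be the supremal level at which, for every Lipschitz bound on the error and every positive constraint tolerance, some deterministic controller is safe. This controller may depend on both numbers, sample arbitrarily fast, and learn online. We prove that $\rho^*=\delta^*$ if the input leaves at least two directions of the model's velocity unaffected. In general, $\delta^*\le\rho^*\le\sqrt{2M\delta^*}+2\delta^*$, where $M$ is the maximal speed of the model in units of the error bound. A family of planar affine systems with nonconvex constraints shows that neither the square root nor the constant $\sqrt2$ can be improved.

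## I. Introduction

### A. Background

A safety filter built from data inherits the errors of the learning stage. The standard remedy is to bound these errors and to require a barrier inequality for every value within the bound. This principle underlies robust control barrier functions (CBFs) [4], input-to-state safety [5], and reachability with learned error bars [3].

He, Shi, van den Boom, and De Schutter [1] apply the principle to state-action control barrier functions (SACBFs), which test a candidate input directly [2]. Their error-to-state safety analysis converts a uniform error bound into a sufficient safety margin. They also point to model errors as a weakness of indirect data-driven filters, and they leave the continuous-time robustness analysis open.

Guarantees of this kind ignore that a learning error is a fixed function. Its value changes continuously along a trajectory, shows up in the measured transitions, and is the same at each return to a state-action pair. Adaptive CBFs [6], disturbance observers [7], and learning on the fly [8], [9] exploit such information. It is therefore natural to suspect that a sufficiently good controller tolerates much larger errors than any certificate allows.

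Existing converse theorems do not decide the matter. Those in [11], [12] assume safety under time-varying disturbances, and the converse SACBF result in [1] starts from an invariant set of a single system. Here we only assume that some controller, of unknown structure, survives every fixed error.

### B. Contributions

We compare the certified margin $\delta^*$ with the achievable margin $\rho^*$. Throughout, the constraints are compact and must hold up to an arbitrarily small tolerance, the error bound has full rank, and controllers are deterministic. The Lipschitz constant of the error is arbitrary, but it is fixed before the controller and its sampling period are chosen.

(1) We prove that $\rho^*=\delta^*$ for models with at least two unactuated directions (Theorem 1). This covers control-affine models with $n$ states and at most $n-2$ inputs, as well as the vehicle studied in [1].

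(2) Without any condition on the actuation, we prove $\delta^*\le\rho^*\le\sqrt{2M\delta^*}+2\delta^*$ (Theorem 2). Thus a positive achievable margin always implies a positive certified margin.

(3) We show that this upper bound is asymptotically attained with one unactuated direction (Theorem 3). In particular, $\rho^*/\delta^*$ is unbounded, and "two" in Theorem 1 cannot be replaced by "one".

The main step is to construct, against any controller, a destructive disturbance that changes direction at a bounded rate and keeps the trajectory away from its own past. Such a disturbance is a Lipschitz function of the state.

## II. Preliminaries and problem formulation

### A. Problem formulation

Consider the system
$$\dot x=F(x,u)+\Sigma(x)\,g(x,u),\qquad x(0)=x_0\in X, \tag{1}$$
where $F$ is a known model, $\Sigma(x)\in\mathbb R^{n\times n}$ describes its error bars, and $g$ is the unknown error. All norms are Euclidean. We write $X_\varepsilon=\{x:\operatorname{dist}(x,X)\le\varepsilon\}$.

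**Assumption 1.** The state constraint set $X\subset\mathbb R^n$ and the input set $U$ are compact. The function $F$ is continuous, and Lipschitz in $x$ uniformly in $u$. The matrix function $\Sigma$ is Lipschitz and everywhere invertible.

This assumption holds throughout. Put
$$f=\Sigma^{-1}F,\qquad M=\max_{X\times U}|f|.$$
Let $\mathcal G(\rho,L)$ be the set of continuous errors $g$ that satisfy $|g|\le\rho$ and are $L$-Lipschitz in $x$.

A *controller* consists of a period $\Delta>0$ and a deterministic rule. At each time $k\Delta$, the rule receives the trajectory on $[0,k\Delta]$ and selects a measurable $U$-valued input on $[k\Delta,(k+1)\Delta)$. Its memory and computation are unrestricted. It may probe the system, identify $g$, or retrain a certificate.

**Definition 1 (Achievable margin).** A level $\rho\ge0$ is *tolerable* if, for every $L\ge0$ and $\varepsilon>0$, some controller keeps the solution of (1) in $X_\varepsilon$ for all $t\ge0$ and all $g\in\mathcal G(\rho,L)$. The supremum of the tolerable levels is $\rho^*$.

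Suprema of empty sets are taken to be zero.

**Problem:** By how much can $\rho^*$ exceed the error level certified by the best SACBF?

### B. State-action control barrier functions

We use the definition of [1], [2], required for all errors at once.

**Definition 2 (Common SACBF).** A function $Q$ with a set $\mathcal S_Q$ is a *$(\rho,\Delta,\varepsilon)$-SACBF* if the following hold.

(i) $x_0\in\mathcal S_Q\subseteq X_\varepsilon$.

(ii) Every $x\in\mathcal S_Q$ admits a $u\in U$ with $Q(x,u)\le0$.

(iii) Holding any such input for time $\Delta$ takes $x$ into $\mathcal S_Q$, for every $g\in\bigcup_L\mathcal G(\rho,L)$.

Under fast sampling, such certificates are described by the Hamiltonian
$$H_\delta(x,p)=\min_{u\in U}p\cdot F(x,u)+\delta\,|\Sigma(x)^\top p| .$$

**Definition 3 (Certified margin).** A compact set $S\subseteq X$ is *$\delta$-robust* if $H_\delta(y,c-y)\le0$ whenever $c\notin S$ and $y$ is a point of $S$ nearest to $c$. The supremum of the $\delta\ge0$ for which some $\delta$-robust set contains $x_0$ is $\delta^*$.

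This is the proximal condition for discriminating domains in differential games [13]. When checking it, we may assume that $y$ is the unique nearest point, by moving $c$ toward $y$. The next result is a standard consequence of extremal aiming [14]. We prove it to connect the definitions.

**Proposition 1.** (i) If $\rho<\delta^*$ and $\varepsilon>0$, a $(\rho,\Delta,\varepsilon)$-SACBF exists for all small $\Delta$. Moreover, $\rho^*\ge\delta^*$.

(ii) If $(\rho,\Delta_i,\varepsilon_i)$-SACBFs exist with $\Delta_i,\varepsilon_i\to0$, then $\rho\le\delta^*$.

*Proof.* (i) Take $\delta>\rho$ and a $\delta$-robust set $S\ni x_0$. With $B=\operatorname{dist}(\cdot,S)$ and $0<r<\varepsilon$, define $\mathcal S_Q=\{B\le r\}$ and
$$Q(x,u)=\max_{|v|\le\rho}B\big(x+\Delta F(x,u)+\Delta\Sigma(x)v\big)+\Delta^{3/2}-r .$$
The true successor lies within $O(\Delta^2)$ of the point obtained by letting $v$ be the time average of $g$. This gives Definition 2(iii) for small $\Delta$.

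If $B(x)\le r/2$, every input has $Q\le0$ for small $\Delta$. If $r/2<B(x)\le r$, let $y\in S$ be nearest to $x$ and put $p=(x-y)/|x-y|$. Choose $u$ attaining the minimum in $H_\delta(y,p)$. For small $r$, there is a $\gamma>0$, independent of $x$, such that
$$p\cdot(F(x,u)+\Sigma(x)v)\le-\gamma\qquad\text{for all }|v|\le\rho .$$
Hence $Q(x,u)\le-\gamma\Delta+O(\Delta^2/r)+\Delta^{3/2}\le0$ for small $\Delta$. Applying admitted inputs keeps $B\le r+O(\Delta)\le\varepsilon$ also between samples, so $\rho$ is tolerable.

(ii) Along a subsequence, the closures of the safe sets $S_i$ converge in the Hausdorff metric to a compact set $S\subseteq X$ containing $x_0$. Let $y$ be the unique point of $S$ nearest to some $c\notin S$. Choose $y_i\in S_i$ with $|y_i-c|\le\operatorname{dist}(c,S_i)+\Delta_i^2$, and admitted inputs $u_i$. Then $y_i\to y$, and we may assume $u_i\to u$.

Under a constant error $v$ with $|v|\le\rho$, the successor of $y_i$ is in $S_i$. It is therefore at most $\Delta_i^2$ closer to $c$. Dividing by $\Delta_i$ and passing to the limit gives $(c-y)\cdot(F(y,u)+\Sigma(y)v)\le0$. Maximizing over $v$ shows that $S$ is $\rho$-robust. ∎

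### C. Unactuated directions

**Definition 4.** The model has *two unactuated directions* if, for each $x$ in a neighborhood of $X$, the set $F(x,U)$ lies in an affine subspace of dimension $n-2$.

The subspace may depend on $x$ in any way. Since $\Sigma(x)$ is invertible, the same property then holds for $f(x,U)$.

## III. Constructing a worst-case learning error

We first describe what it means for $x_0$ to have no certificate. We then show how a disturbance can change direction without letting the controller stop the state. Finally, we combine the two constructions.

### A. Escape functions

Consider finite families of functions $\varphi_j(x)=a_j(r_j^2-|x-c_j|^2)$ with $a_j>0$. Put $V=\max_j\varphi_j$, with $V=-\infty$ for the empty family. Call the family a *$\delta$-escape family* if
$$H_\delta(x,\nabla\varphi_j(x))>0\quad\text{whenever }x\in X\text{ and }\varphi_j(x)=V(x)\ge0 . \tag{2}$$
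The proof of the following alternative uses the bump argument of Perron's method [15].

**Lemma 1.** The state $x_0$ lies in no $\delta$-robust set if and only if some $\delta$-escape family has $V(x_0)>0$.

*Proof.* Suppose that such a family and a $\delta$-robust set $S\ni x_0$ both exist. Let $y$ maximize $V$ on $S$, and let $\varphi_j(y)=V(y)>0$. Then $y$ is a point of $S$ nearest to $c_j$. By (2), $H_\delta(y,c_j-y)>0$. In particular $c_j\ne y$, so $c_j\notin S$. This contradicts Definition 3.

For the other direction, note that the union of two escape families is an escape family. So is a positive multiple of one. Let $S$ be the compact set obtained by removing from $X$ the sets $\{V>0\}$ of all escape families. It suffices to show that $S$ is $\delta$-robust.

Otherwise, some $c\notin S$ has a unique nearest point $y\in S$ with $H_\delta(y,c-y)>0$. Choose an open neighborhood $O$ of $y$ on which $H_\delta(x,c-x)>0$. For $r$ slightly larger than $|c-y|$, the compact set
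$$Y=\{x\in X:|x-c|\le r\}\setminus O$$
is disjoint from $S$. By compactness, taking a union and rescaling, we find one escape family with $V>r^2$ on $Y$.

Add $\varphi(x)=r^2-|x-c|^2$ to this family. On $X$, the new function can be both maximal and nonnegative only in $O$. Hence (2) still holds. But $\varphi(y)>0$, which contradicts $y\in S$. ∎

For the rest of this section, fix $\delta>\delta^*$ and a family given by Lemma 1. By compactness, there are $\sigma>0$ and $0<\eta\le V(x_0)$ such that $H_\delta(x,\nabla\varphi_j(x))\ge\sigma$ on each set
$$Z_j=\{x\in X_\eta:\ \varphi_j(x)\ge0,\ V(x)-\varphi_j(x)\le2\eta\}.$$
This remains true when $\eta$ is decreased. On $Z_j$, the unit vector field
$$\nu_j=\Sigma^\top\nabla\varphi_j\,/\,|\Sigma^\top\nabla\varphi_j|$$
is well defined and Lipschitz. For all $x\in Z_j$ and $u\in U$,
$$\nu_j(x)\cdot f(x,u)\ge-\delta, \tag{3}$$
$$\nu_j(x)\cdot v\ge\delta\quad\Longrightarrow\quad\nabla\varphi_j(x)\cdot\big(F(x,u)+\Sigma(x)v\big)\ge\sigma . \tag{4}$$

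### B. Changing direction

By (4), a disturbance can raise $\varphi_j$ by pushing along $\nu_j$. When another function takes over, a time-varying disturbance simply jumps to the new direction. A fixed error must turn continuously, and the controller might bring the state to rest during the turn. Either of the following conditions on $\rho>\delta$ lets us prevent this.

**(A)** The model has two unactuated directions.

**(B)** $(\rho-2\delta)(\rho+\delta)>2M\delta$.

**Lemma 2.** Let $\rho>\delta$, and assume (A) or (B). After decreasing $\eta$, there is a $\gamma>0$ with the following property. Suppose that $x\in X_\eta$ and unit vectors $\nu,\nu'$ satisfy
$$\nu\cdot f(x,u)\ge-\delta\ \text{ for all }u,\qquad \nu'\cdot(f(x,\bar u)+\rho\nu)\ge0\ \text{ for some }\bar u . \tag{5}$$
Then there are a unit vector $e$ and a vector $v^+$ with $|v^+|\le\rho$ such that, for all $u\in U$,
$$e\cdot(f(x,u)+\rho\nu)\ge0,\qquad e\cdot(f(x,u)+v^+)\ge\gamma,\qquad \nu'\cdot v^+\ge\delta+\gamma . \tag{6}$$

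*Proof.* Under (A), decrease $\eta$ so that Definition 4 applies on $X_\eta$, and put $\gamma=(\rho-\delta)/3$. There is a two-dimensional space of vectors $e$ for which $e\cdot f(x,u)$ does not depend on $u$. It contains a unit vector with $e\cdot(f+\rho\nu)=0$. Choose its sign so that $e\cdot(f+(\rho-\gamma)\nu')\ge0$. Then
$$v^+=(\rho-\gamma)\nu'+\gamma e$$
has norm at most $\rho$ and satisfies (6), since $\rho-2\gamma=\delta+\gamma$.

Under (B), decrease $\eta$ so that (B) also holds with $M'=\max_{X_\eta\times U}|f|$ in place of $M$. Put $\theta=|\nu+\nu'|/2$. Then $\nu\cdot\nu'=2\theta^2-1$, and the first part of (5) gives $\nu'\cdot f\le2\theta M'+\delta$. The second part of (5) now yields
$$P(\theta):=2\rho\theta^2+2M'\theta+\delta-\rho\ge0 .$$
The polynomial $P$ is increasing on $[0,\infty)$, and
$$\rho P(\delta/\rho)=2M'\delta-(\rho-2\delta)(\rho+\delta)<0 .$$
Hence $\rho\theta\ge\delta+\gamma$ for some $\gamma>0$ depending only on $\rho$, $\delta$, and $M'$. Take $e=\nu$ and $v^+=\rho(\nu+\nu')/(2\theta)$. Since $\nu\cdot v^+=\nu'\cdot v^+=\rho\theta$, the inequalities (6) follow. ∎

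### C. From a disturbance to a fixed error

**Proposition 2.** Let $\rho>\delta>\delta^*$, and assume (A) or (B). There are $L,T,\eta>0$ such that, for every controller, some $g\in\mathcal G(\rho,L)$ drives the state to distance $\eta$ from $X$ by time $T$. The error $g$ depends only on the state. The constants do not depend on the controller or its period.

*Proof.* We run the controller on $\dot x=F(x,u)+\Sigma(x)v(t)$ and construct $v$ causally, with $|v|\le\rho$. We stop as soon as $\operatorname{dist}(x,X)=\eta$. All statements below concern times up to this moment.

Write $\varphi_i(t)$ for $\varphi_i(x(t))$, and likewise for $V$. Let $K\ge\sigma$ bound every $|\dot\varphi_i|$ along all such trajectories in $X_\eta$. Set
$$\beta=\frac{\rho-\delta}{4\rho},\qquad N=2+\frac{2K}{\sigma},\qquad N'=1+\frac{KN}{\sigma}.$$
We will fix a small time $\tau>0$. All smallness conditions on $\tau$ and all implied constants are independent of the controller. To begin with, we require
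$$K(N+1)\tau\le\eta/8,\qquad N'\tau\le3\eta/(8K). \tag{7}$$

*Step 1: The strategy.* We alternate between chases and turns, switching with hysteresis as in [16]. Start with an index $j$ such that $\varphi_j(x_0)=V(x_0)$.

During the *chase* of $j$, apply $v=\rho\nu_j(x)$. The chase ends at the first time $t_1$ at which $V-\varphi_j=\eta$. We call $t_1$ a *trigger*. Put $x_1=x(t_1)$, choose $l$ with $\varphi_l(x_1)=V(x_1)$, and let $\nu=\nu_j(x_1)$ and $\nu'=\nu_l(x_1)$.

We check (5) at $x_1$, using that the chase stays in $Z_j$, as verified inductively in Step 2. The first part is (3). For the second, note that $\varphi_l-\varphi_j$ is below $\eta$ just before $t_1$ and equals $\eta$ at $t_1$. Hence $\dot\varphi_l>\dot\varphi_j>0$ at times arbitrarily close to $t_1$. At these times,
$$\dot\varphi_l=(\Sigma^\top\nabla\varphi_l)\cdot(f+\rho\nu_j).$$
A limit point $\bar u\in U$ of the corresponding inputs satisfies (5).

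Let $e$ and $v^+$ be given by Lemma 2. The *turn* has three parts.

1. On $[t_1,t_1+\tau]$, interpolate $v$ linearly from $\rho\nu$ to $v^+$.
2. On $[t_1+\tau,t_1+N\tau]$, hold $v=v^+$.
3. On $[t_1+N\tau,t_1+(N+1)\tau]$, apply $v=(1-\alpha)v^++\alpha\rho\nu_l(x)$, with $\alpha$ rising linearly from 0 to 1.

The chase of $l$ then begins.

*Step 2: Progress.* We claim that every chase begins with
$$\varphi_j\ge7\eta/8,\qquad V-\varphi_j\le\eta/4 .$$
This is true at time zero. If it is true at the start of a chase, the state stays in $Z_j$ during that chase, where $\dot\varphi_j\ge\sigma$ by (4). At the trigger, $\varphi_l=V\ge\eta$. By (7), $V$ and every $\varphi_i$ change by at most $\eta/8$ during the turn. Thus the state stays in $Z_j\cap Z_l$ during the turn, and the claim holds for $l$. It follows that every completed chase lasts at least $3\eta/(8K)\ge N'\tau$.

Next, $V$ is at its running maximum at every trigger:
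$$V(s)\le V(t_1)\qquad\text{for all }s\le t_1 . \tag{8}$$
Indeed, during the chase we have $V\le\varphi_j+\eta\le V(t_1)$. If $t_0$ is the previous trigger, then $V\le V(t_0)+\eta/8$ during the previous turn, while $V(t_1)\ge V(t_0)+7\eta/8$. So (8) follows by induction.

Since $V$ is bounded on $X_\eta$, the number of triggers is bounded. Each chase has bounded duration because $\dot\varphi_j\ge\sigma$. The construction therefore stops by a time $T$ that is independent of the controller.

We also need that, for small $\tau$,
$$\dot\varphi_l\ge\sigma\quad\text{from }t_1+\tau\text{ until time }\beta\tau\text{ after the next trigger.} \tag{9}$$
In parts 2 and 3 of the turn, this follows from (4) and $\nu_l(x)\cdot v^+\ge\delta+\gamma-O(\tau)$. It has already been shown for the chase. During the first $\beta\tau$ of the next turn, we have $\nu_l(x)\cdot v\ge\rho-2\rho\beta-O(\tau)\ge\delta$. For the initial index, (9) holds from time zero.

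*Step 3: Self-avoidance.* We show that there is a $\kappa>0$, independent of the controller, with
$$|x(t)-x(s)|\ge\kappa\min\{t-s,\tau\}\qquad\text{for all }s<t . \tag{10}$$
It suffices to find a uniformly Lipschitz function of the state whose values at $t$ and $s$ differ by a fixed multiple of $\min\{t-s,\tau\}$. Every time $t$ falls into one of two cases.

*Case 1: $t$ lies between $t_1+N\tau$ and time $\beta\tau$ after the next trigger.* If $s\ge t_1+\tau$, then $\varphi_l(t)-\varphi_l(s)\ge\sigma(t-s)$ by (9). If $s<t_1+\tau$, then $\varphi_l(s)\le V(t_1)+K\tau$ by (8), whereas
$$\varphi_l(t)\ge V(t_1)-K\tau+\sigma(N-1)\tau=V(t_1)+K\tau+\sigma\tau .$$
In both situations,
$$\varphi_l(t)-\varphi_l(s)\ge\sigma\min\{t-s,\tau\}. \tag{11}$$
We include in this case the initial interval, up to time $\beta\tau$ after the first trigger. There (11) holds for the initial index by (9).

*Case 2: $t\in[t_1+\beta\tau,\ t_1+N\tau]$.* The time $t_-=t_1-N'\tau$ lies in the chase of $j$. If $s\le t_-$, then Case 1 applied at $t_-$ gives
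$$\varphi_j(s)\le\varphi_j(t_-)\le\varphi_j(t_1)-\sigma N'\tau\le\varphi_j(t)+KN\tau-\sigma N'\tau=\varphi_j(t)-\sigma\tau .$$

If $s>t_-$, we use the linear function $\psi(x)=e\cdot\Sigma(x_1)^{-1}x$. On $[t_-,t]$ we have $|x-x_1|=O(\tau)$, and hence
$$\dot\psi=e\cdot(f(x_1,u)+v)+O(\tau).$$
Before $t_1$, we have $v=\rho\nu+O(\tau)$. After $t_1$, the vector $v$ is a convex combination of $\rho\nu$ and $v^+$. The weight of $v^+$ is at least $\beta/2$ from time $t_1+\beta\tau/2$ on. By (6), for small $\tau$,
$$\dot\psi\ge-O(\tau)\ \text{ on }[t_-,t],\qquad \dot\psi\ge\gamma\beta/4\ \text{ on }[t_1+\beta\tau/2,\,t].$$
For $s\ge t_1+\beta\tau/2$, this gives $\psi(t)-\psi(s)\ge\gamma\beta(t-s)/4$. For the remaining $s$, it gives
$$\psi(t)-\psi(s)\ge\gamma\beta^2\tau/8-O(\tau^2)\ge\gamma\beta^2\tau/16$$
when $\tau$ is small. This proves (10).

*Step 4: Realization.* Fix $\tau$. The signal $v$ is bounded by $\rho$ and is Lipschitz in time, with a constant independent of the controller. Thus $|v(t)-v(s)|\le\Lambda\min\{t-s,\tau\}$ for a fixed $\Lambda$. By (10), the assignment $g(x(t))=v(t)$ is well defined and $L$-Lipschitz on the trajectory, with $L=\Lambda/\kappa$.

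Kirszbraun's theorem [17] states that an $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$. Extend $g$ in this way and project its values onto the ball of radius $\rho$. The result belongs to $\mathcal G(\rho,L)$. By uniqueness of solutions and induction over the sampling periods, the controller applied to (1) with this $g$ reproduces the constructed trajectory. ∎

## IV. Converse theorems under learning errors

**Theorem 1 (Exact converse).** Under Assumption 1, suppose that the model has two unactuated directions. Then
$$\rho^*=\delta^* .$$
More precisely, for each $\rho>\delta^*$ there are $L,T,\eta>0$ such that every controller lets the state reach distance $\eta$ from $X$ by time $T$ for some $g\in\mathcal G(\rho,L)$.

*Proof.* Choose $\delta\in(\delta^*,\rho)$ and apply Proposition 2 under (A). Taking $\varepsilon<\eta$ in Definition 1 shows that $\rho$ is not tolerable. Hence $\rho^*\le\delta^*$. The reverse inequality is Proposition 1(i). ∎

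**Theorem 2 (Square-root law).** Under Assumption 1,
$$\delta^*\le\rho^*\le\sqrt{2M\delta^*}+2\delta^* . \tag{12}$$
In particular, $\rho^*>0$ if and only if $\delta^*>0$.

*Proof.* Let $\rho$ exceed the right-hand side of (12). Choose $\delta>\delta^*$ with $\rho>\sqrt{2M\delta}+2\delta$. Then
$$(\rho-2\delta)(\rho+\delta)>(\rho-2\delta)^2>2M\delta .$$
Thus (B) holds, and Proposition 2 shows that $\rho$ is not tolerable. The lower bound is again Proposition 1(i). ∎

**Remark 1.** The order of the quantifiers is essential. If the period were fixed first, an error with a huge Lipschitz constant could change completely between two samples. In Proposition 2, one constant $L$ defeats every controller, including those with $\Delta\ll1/L$, which can follow the error almost exactly.

**Remark 2.** The bound (12) involves neither the dimension, nor the Lipschitz constant of the model, nor the shape of $X$. Theorem 1 holds however small the error bars are in the unactuated directions, provided that $\Sigma$ is invertible.

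## V. Discussion

**Comparison with error-to-state safety:** The analysis in [1] gives sufficient margins for a given learned certificate in discrete time, with the error measured in the certificate. We measure the error in the vector field and ask about necessity. With two unactuated directions, Theorem 1 shows that treating a fixed error as a disturbance loses no margin, provided that the best certificate is used.

**Comparison with adaptive and online methods:** The methods in [6]–[10] use parametric structure or given regularity bounds, and several of them enlarge the safe set as data arrive. Our results do not contradict these benefits. They concern what can be guaranteed from the initial state, and they apply once the admissible Lipschitz constant exceeds a threshold.

**Comparison with other limits of feedback:** Xie and Guo [18] found the critical Lipschitz constant for stabilizing an unknown scalar discrete-time system. Linear robust control has long distinguished time-invariant from time-varying uncertainty [19]. To our knowledge, no counterpart of Theorem 1 or of (12) was known for nonlinear safety under arbitrary feedback.

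**Comparison with connecting lemmas:** Turning a disturbed path into an orbit of a nearby vector field is a classical problem, solved under $C^1$-small perturbations in important cases by Hayashi [20]. If only the size of the perturbation is restricted and there is no controller, the basic device is to remove loops from the path. That device is unavailable here, because changing the past changes the inputs of a controller with memory. Proposition 2 prevents loops causally instead.

**Limitations:** The constant $L$ is obtained by compactness and is not estimated. We make no claim about errors with a known small Lipschitz constant, about singular $\Sigma$, or about randomized controllers. The results establish that certificates exist, but do not address the cost of computing them.

## VI. Case study

### A. The kinematic vehicle

The vehicle in [1] has four states, and its position obeys $\dot p_x=v\cos\Psi$ and $\dot p_y=v\sin\Psi$, where $v$ is the speed and $\Psi$ the heading. Neither equation contains an input, so the model has two unactuated directions. Its constraint sets are compact, and the model can be modified far from $X$ to satisfy Assumption 1. Theorem 1 gives $\rho^*=\delta^*$ for every admissible initial state and every Lipschitz, invertible $\Sigma$. The same holds for any learned model satisfying Assumption 1 whose position rates do not depend on the input.

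### B. A system that attains the square-root law

For $k\ge1$, put $a=1+1/k$, $A=k+2$, and $b=a/(2k)\le1/k$. Consider the state $x=(s,\xi)$ and
$$\dot s=u+g_1,\qquad\dot\xi=-\xi-b+g_2,\qquad u\in[-a,A],\qquad x_0=(0,0). \tag{13}$$
Thus $\Sigma=I$. With $\xi_+=\max\{\xi,0\}$, the constraint set is the bent track
$$X=\{(k\xi_+,\xi):|\xi|\le1+b\}.$$

On the slanted part, the input can follow a fast rise of $\xi$ but only a slow fall. A disturbance therefore wins by pushing up and then down. A fixed error cannot do this, because motion along the track is essentially that of a scalar autonomous system, which cannot reverse. The proof makes this precise for a sampled sliding-mode controller [21].

**Theorem 3 (Sharpness).** System (13) satisfies $\rho^*\ge1$, $\delta^*\le b$, and $M\le k+5$. Consequently, $\rho^*/\delta^*\ge k$ and
$$\lim_{k\to\infty}\frac{\rho^*}{\sqrt{2M\delta^*}}=1 .$$

*Proof.* We have $M\le A+1+2b\le k+5$.

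*The certified margin.* Let $S\ni x_0$ be $\delta$-robust, and let $y\in S$ have the largest second coordinate $\xi_y\ge0$. If $\xi_y=0$, then $y$ is nearest to $(0,1)$, and Definition 3 gives $-b+\delta\le0$. If $\xi_y>0$, then $y$ is nearest to $y+t(1,-k)$ for small $t>0$, and hence
$$-a+k(\xi_y+b)+\delta\sqrt{1+k^2}\le0 .$$
Since $a=2kb$, this again gives $\delta\le b$.

*The achievable margin.* Fix $L$ and $g\in\mathcal G(1,L)$. Define
$$z=s-k\xi,\qquad q=s-k\xi_+=\min\{s,z\}.$$
At each sampling time, select $u=A$ if $q\le0$ and $u=-a$ otherwise, and hold this input for one period.

The bound $|\xi|\le1+b$ is invariant, so $|\dot\xi|\le4$ and $\operatorname{dist}(x,X)\le|q|$. In one period, $q$ changes by at most $w=(A+1+4k)\Delta$. Under $u=A$ we have $\dot s\ge k+1$, and $\dot\xi\le1$ when $\xi\ge0$. Hence, almost everywhere,
$$u=A\ \Longrightarrow\ \dot q\ge1\text{ and }q\le w,\qquad\qquad u=-a\ \Longrightarrow\ \dot s\le-1/k . \tag{14}$$
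In particular, $q\ge-w$ at all times.

Put $\lambda=A+1$, $D=2\lambda+1$, and $C=D+2$. We show that $q<Cw$ at all times if
$$3C(k+1)(L+1)\,w<1/(k\lambda). \tag{15}$$
Suppose that $q$ first reaches $Cw$ at time $t^*$. Let $t_1<t^*$ be the end of the last earlier period with $u=A$. Such a period exists because $q(0)=0$. On $[t_1,t^*)$ the input is $-a$, so $s$ decreases strictly to $s(t^*)\ge Cw$. On this interval we therefore have $s>Cw$ and $z=q\in[-w,Cw]$. Moreover, $z(t_1)\le w$.

Fix $t\in[t_1,t^*)$ and write $\bar s=s(t)$. Since $s(0)=0$, there is an earlier time interval during which $s$ moves from $\bar s-Dw$ to $\bar s$ and stays between these values. On that interval $s>2w$, and the function
$$\ell=s-\lambda\min\{q,w\}$$
increases by at least $(D-2\lambda)w>0$. Thus $\dot\ell>0$ on a set of positive measure.

By (14), $\dot\ell\le0$ almost everywhere when $u=A$, and also when $u=-a$ and $q\ge w$. So the trajectory has visited a state $x'$, with first coordinate in $[\bar s-Dw,\bar s]$, at which
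$$u=-a,\qquad z=q\in[-w,w),\qquad\dot z<\dot s/\lambda\le-1/(k\lambda).$$
The bounds on $s$ and $z$ give $|x'-x(t)|\le3Cw$. Under the input $-a$, the rate $\dot z$ is a fixed function of the state, with Lipschitz constant at most $(k+1)(L+1)$. By (15), $\dot z(t)<0$.

This holds throughout $[t_1,t^*)$. Hence $q(t^*)\le z(t^*)\le z(t_1)\le w$, a contradiction. We conclude that $\operatorname{dist}(x,X)\le Cw$ for all time. Since $w\to0$ as $\Delta\to0$, the level 1 is tolerable.

*The ratios.* Theorem 2 gives $\delta^*>0$, and $\delta^*\le1/k$ gives $\rho^*/\delta^*\ge k$. Finally,
$$1\le\rho^*\le\sqrt{2M\delta^*}+\frac2k,\qquad 2M\delta^*\le\frac{(k+5)(k+1)}{k^2}.$$
Thus both $\rho^*$ and $\sqrt{2M\delta^*}$ tend to 1. ∎

**Remark 3.** The gap does not rely on $X$ having empty interior. For any $\delta>b$, an escape family from Lemma 1 remains one on a sufficiently narrow corridor $X_\eta$. By the same lemma, the certified margin of that corridor is at most $\delta$. For each $L$ and small $\Delta$, the controller above stays in the corridor exactly, for all $g\in\mathcal G(1,L)$.

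## VII. Conclusions and future work

We compared barrier certificates with arbitrary deterministic feedback under fixed model errors that have a full-rank bound and an arbitrary Lipschitz constant. With two unactuated directions, the best SACBF certifies exactly the achievable margin. In general, the achievable margin is at most $\sqrt{2M\delta^*}+2\delta^*$, and this is asymptotically sharp.

Three questions remain open: (i) an explicit bound on the Lipschitz constant at which the converse takes effect, (ii) the corresponding law when the error acts only in a subspace, and (iii) whether randomization increases the achievable margin.
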